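\documentclass[aps,pre,onecolumn,showpacs]{revtex4}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\erfc}{\operatorname{erfc}}

\begin{document}

\title{Optimal Resolution of Time-Reversal Symmetry Breaking from Spectra in the Orthogonal-Unitary Crossover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Time-reversal symmetry breaking in a chaotic system is inferred from its spectrum by fitting the transition parameter $\lambda$ of the orthogonal-unitary crossover. We determine, up to absolute constants, how well any method can do this. The data are the exact positions of the levels in an interval of $L$ mean spacings. They come from the circular crossover ensemble of any even dimension, or from its limit, the universal Pandey-Mehta process. We prove that two values $\lambda,\lambda'\le\sqrt L$ are reliably separated by a two-point statistic when $\sqrt L\,|\arctan\lambda-\arctan\lambda'|$ is large, and by no function of the levels when it is small. For a complete circular spectrum the restriction on $\lambda,\lambda'$ is not needed. In that case we also find the asymptotically best test for exact symmetry and its limiting error.
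\end{abstract}

\pacs{05.45.Mt, 24.60.Lz, 11.30.Er, 89.70.$-$a}
\maketitle

The level fluctuations of a chaotic quantum system reflect its symmetries \cite{RM}. The idea of using them to test time reversal invariance (TRI) goes back to Wigner \cite{Wig}. French, Kota, Pandey and Tomsovic turned it into a bound on TRI breaking in nuclei \cite{FKPT}, by comparing measured fluctuations with the crossover from the orthogonal ensemble (OE) to the unitary ensemble (UE). The correlation functions of this crossover were found by Pandey and Mehta in the Gaussian case \cite{PM} and by Pandey and Shukla in the circular case \cite{PS}. Kumar and Pandey \cite{KP} obtained the same unfolded limit for the Laguerre and Jacobi families, with a single parameter $\lambda$ whatever the initial level density. More recently, Eisley and Zhang proved gap universality of the crossover for Wigner matrices \cite{EZ}, and Campbell studied its counting fluctuations \cite{Cam}.

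These works describe the spectrum when $\lambda$ is given. Our purpose is to treat the inverse question, on which the applications depend: how much can $L$ levels reveal about $\lambda$? The sampling error of a chosen statistic does not settle this, since correlations of high order might carry more information. One has to compare the full joint laws of the levels. For Dyson's Brownian motion the distance of the whole spectrum from equilibrium has been studied in \cite{BCL}. We know of no earlier sharp bound between two points of the crossover, or for a finite stretch of the universal process.

We find that the natural parameter is $\arctan\lambda$, and that the best resolution in it is of order $L^{-1/2}$. The main step is an upper bound on the Fisher information. We obtain it first for the whole spectrum, by integration by parts on the unitary group. We then localize it to an interval, uniformly in the dimension, using convexity properties of the joint probability density (jpd). A two-point statistic, taken at a scale which depends on $\lambda$, attains the bound. Finally we find the exact detection profile near the OE and discuss the consequences for data.

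We consider $N$-dimensional unitary matrices with $N\ge2$ even. Let $\{X_\alpha\}$ be an orthonormal basis of the Hermitian matrices for the scalar product $\Tr XY$, and let $W_\tau=\sum W^\alpha_\tau X_\alpha$ be standard Brownian motion in this space. Write $\partial_Xf(U)=\frac{d}{ds}f(Ue^{\ii sX})|_{s=0}$. Dyson's Brownian motion \cite{Dys} is $dU=\ii U\circ dW$. Its semigroup $\mathcal T_\tau=\exp(\frac\tau2\sum\partial_{X_\alpha}^2)$ commutes with every $\partial_X$. For eigenangles $x_1,\dots,x_N$ put
\[
\Delta_N=\prod_{i<j}2\sin\frac{x_i-x_j}2,\qquad d_{ij}=|e^{\ii x_i}-e^{\ii x_j}|,\qquad c_{ij}=\frac12\cot\frac{x_i-x_j}2 .
\]
The initial matrix $U_0$ has the circular OE jpd $\mathcal P(0)\propto|\Delta_N|$ and independent Haar eigenvectors. The jpd $\mathcal P(\tau)$ of $U_\tau$ tends to $\mathcal P(\infty)\propto\Delta_N^2$. We write $\E_\tau$ for its averages, or $\E$ when the time is clear. With the normalization of \cite{KP}, the parameters are
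\begin{equation}
\lambda^2=\frac{N^2\tau}{8\pi^2},\qquad \theta=\arctan\lambda .
\end{equation}

We observe the eigenangles in a fixed arc of length $a=2\pi L/N$, where $1\le L\le N$. Let $\mu_\lambda$ be their law and $\mathcal I(\theta)$ their Fisher information about $\theta$. For $N=\infty$, $\mu_\lambda$ is the law of the Pandey-Mehta process on $[0,L]$, with the kernels (\ref{lim}) below. Let $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$. Then $1-\|\mu-\mu'\|$ is the least possible sum of the two error probabilities of a test between $\mu$ and $\mu'$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\asymp$ denotes equality up to such constants.

\medskip
\noindent\textit{Theorem 1.} (a) For finite even $N$,
\begin{equation}
\mathcal I(\theta)\le CL\quad\text{if }\lambda^2\le L\text{ or }L=N,\qquad\qquad
\mathcal I(\theta)\ge cL\quad\text{if }\lambda+\lambda^2\le cL,
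\end{equation}
where $0<\lambda<\infty$. (b) For even $N$ and for $N=\infty$,
\begin{equation}
\label{main}
1-\frac{C}{L(\theta-\theta')^2}\;\le\;\|\mu_\lambda-\mu_{\lambda'}\|\;\le\;C\sqrt L\,|\theta-\theta'| .
\end{equation}
The left inequality holds for all distinct $\lambda,\lambda'\in[0,\infty]$. The right one holds for $\lambda,\lambda'\in[0,\sqrt L]$, and on all of $[0,\infty]$ when $L=N$.

\medskip
\noindent\textit{Theorem 2.} Let $L=N$ be even and $\kappa=\pi^2N\lambda^2/3$. Then $d\mu_\lambda/d\mu_0\le e^\kappa$. Let $s_1,\dots,s_N$ be the spacings in units of their mean. If $N\to\infty$ with $\kappa>0$ fixed, then
\begin{equation}
\label{LR}
\E_0\Big|\frac{d\mu_\lambda}{d\mu_0}-e^\kappa\prod_{i}\erf\frac{s_i}{2\sqrt2\,\lambda}\Big|\to0,
\qquad
\|\mu_\lambda-\mu_0\|\to\frac12\,\E\Big|1-e^\kappa\prod_i\erf y_i\Big|,
\end{equation}
where the $y_i$ form a Poisson process of intensity $4\kappa y\,dy$ on $(0,\infty)$.

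\medskip
We begin with two known forms of the jpd. The eigenangles move as independent Brownian particles killed at their first collision, transformed by the ground state $|\Delta_N|$ \cite{Dys,HW}. The ground state energy is $\mathcal E_0=N(N^2-1)/24$. The transition density from $y$ to $x$ is thus $e^{\mathcal E_0\tau}|\Delta_N(x)/\Delta_N(y)|$ times the symmetric killed heat kernel. Integration against $\mathcal P(0)$ gives
\begin{equation}
\label{Q}
\mathcal P(\tau)=e^{\mathcal E_0\tau}\,Q_\tau\,\mathcal P(0),
\end{equation}
where $Q_\tau(x)$ is the probability that independent Brownian motions on the circle, started at the $x_i$, do not meet before time $\tau$. The Gaussian version is due to Katori and Tanemura \cite{KT}. Next, let $h$ run over $\mathbb Z+\frac12$. Then \cite{PS}
\begin{equation}
\label{Pf}
\mathcal P(\tau)\propto e^{\mathcal E_0\tau}\Delta_N\,\mathrm{Pf}\Big[\sum_{h>0}h^{-1}e^{-\tau h^2}\sin h(x_i-x_j)\Big].
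\end{equation}
The $n$-level correlation functions are quaternion determinants \cite{PS,RM},
\begin{equation}
\label{Rn}
R_n=\sum_{\pi\in S_n}\operatorname{sgn}\pi\prod_{\text{cycles of }\pi}\frac12\operatorname{tr}\prod_{i\in\text{cycle}}\sigma(x_i-x_{\pi(i)}),
\qquad \sigma=\begin{bmatrix}S&A\\B&S\end{bmatrix},
\end{equation}
where, with $g_h=(2h/N)e^{\tau(h^2-N^2/4)}$,
\begin{equation}
\label{ker}
S(s)=\frac1\pi\sum_{0<h<N/2}\cos hs,\qquad
A(s)=-\frac1\pi\sum_{0<h<N/2}g_h\sin hs,\qquad
B(s)=-\frac1\pi\sum_{h>N/2}\frac{\sin hs}{g_h}.
\end{equation}

For $\tau>0$ write $u=e^F=\mathcal P(\tau)/\mathcal P(\infty)$. This is the density of $U_\tau$ with respect to Haar measure, so it is a smooth positive solution of the heat equation on $U(N)$. Let $F_i$, $F_{ij}$ be the derivatives of $F$ in the eigenangles. The Hessian of $-\log|\Delta_N|$ is the quadratic form $H(v)=\sum_{i<j}(v_i-v_j)^2/d_{ij}^2$. We have
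\begin{equation}
\label{cvx}
-\frac{|v|^2}{\tau}\le\sum_{i,j}F_{ij}v_iv_j\le H(v),\qquad F_{ij}\ge-d_{ij}^{-2}\quad(i\ne j).
\end{equation}
The first inequality is Hamilton's theorem \cite{Ham}. It states that $\operatorname{Hess}\log u\ge-1/\tau$ for positive solutions of $\partial_\tau u=\frac12\nabla^2u$ on a compact manifold with parallel Ricci tensor and nonnegative sectional curvature. We apply it on $U(N)$ along the diagonal torus, which is totally geodesic.

For the other two inequalities note that $F=\log Q_\tau-\log|\Delta_N|+\text{const}$. The region $x_1<\dots<x_N<x_1+2\pi$ is convex and closed under coordinatewise maxima and minima. Gaussian transition densities are log-concave and log-supermodular, and both properties are preserved by products and marginals \cite{Pre,KR}. Discretizing time, we see that $\log Q_\tau$ is concave in this region and has nonnegative mixed second derivatives. This proves (\ref{cvx}). In particular the Hessian $G$ of $-\log\mathcal P(\tau)$ satisfies
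\[
G(v)=2H(v)-\sum F_{ij}v_iv_j\ge H(v).
\]
At $\tau=0$ we have $G=H$.

Let $v(x)$ be a smooth vector field on the torus which is equivariant under permutations, and put $\delta v=\mathcal P^{-1}\sum_i\partial_i(\mathcal Pv_i)$. This function is smooth, because $c_{ij}(v_i-v_j)$ is smooth, and it has mean zero. Averaging the identity $v\cdot\nabla\delta v=\delta(v\cdot\nabla v)-\sum\partial_iv_j\,\partial_jv_i-G(v)$ gives Bochner's formula, for $\tau\ge0$,
\begin{equation}
\label{Boch}
\E(\delta v)^2=\E\Big[\sum_{i,j}\partial_iv_j\,\partial_jv_i+G(v)\Big].
\end{equation}

We now collect the moment estimates that we need. Unless a time is indicated, they hold uniformly for $0\le\tau\le\infty$. For $h>0$ the numbers $g_h$ increase, with $g_h\le1$ for $h<N/2$ and $g_h\ge2h/N$ for $h>N/2$. Summation by parts therefore bounds all three kernels in (\ref{ker}) by $CN/(1+N|s|)$ for $|s|\le\pi$. [In $B$, use $|\sin hs|\le h|s|$ for the terms with $h\le1/|s|$.] Also $|A(s)|+|S(s)-S(0)|\le CN^2|s|$. Hence
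\begin{equation}
\label{Rb}
R_n\le C_nN^n,\qquad R_2\le CN^3d_{12},\qquad
|R_4-R_2(x_1,x_2)R_2(x_3,x_4)|\le\frac{CN^4}{(1+Nd_*)^2},
\end{equation}
where $d_*$ is the distance between $\{x_1,x_2\}$ and $\{x_3,x_4\}$. The last bound holds because a cycle which meets both pairs passes between them at least twice. At $\tau=0$ the function $B(s)+\frac N4\operatorname{sgn}s$ is a finite sum, and all three kernels have derivatives bounded by $CN^2$ away from $s=0$. Since $R_n$ is continuous and vanishes at $x_1=x_2$,
\begin{equation}
\label{Rb0}
R_n\le C_nN^{n+1}d_{12}\qquad(\tau=0).
\end{equation}

Next let $p_k=\sum_ie^{\ii kx_i}$. By rotation invariance the joint cumulant of $p_{k_1},\dots,p_{k_n}$ vanishes unless $\sum k_r=0$. In that case we argue as Soshnikov did for the UE \cite{Sos}. By (\ref{Rn}) the cumulant equals
\begin{equation}
\label{cum0}
\sum_{(V_1,\dots,V_m)}\frac{(-1)^{m-1}}m\sum_h\frac12\operatorname{tr}\big[\hat\sigma(h)\hat\sigma(h+k_{V_1})\cdots\hat\sigma(h+k_{V_1}+\dots+k_{V_{m-1}})\big].
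\end{equation}
The first sum is over ordered partitions of $\{1,\dots,n\}$, $k_V=\sum_{r\in V}k_r$, and
\[
\hat\sigma(h)=\begin{bmatrix}1&\ii g_h\\0&1\end{bmatrix}\quad(|h|<N/2),\qquad
\hat\sigma(h)=\begin{bmatrix}0&0\\ \ii/g_h&0\end{bmatrix}\quad(|h|>N/2).
\]
The half trace is $1$ if all arguments lie in $(-N/2,N/2)$, and $0$ if none does. It is always bounded by $C_n$, since all entries have modulus at most $1$. Each sum over $h$ is thus $N+O(\max|k_r|)$. For $n\ge2$ the terms $N$ cancel, as they add up to a cumulant of the constant $p_0$. Therefore
\begin{equation}
\label{cum}
|\operatorname{cum}(p_{k_1},\dots,p_{k_n})|\le C_n\max|k_r|\qquad(n\ge2).
\end{equation}
For $n=2$ and $k\ge1$, (\ref{cum0}) gives the form factor
\begin{equation}
\label{ff}
\E|p_k|^2=\min(k,N)+\sum_{|h|<N/2<h+k}\frac h{h+k}\,e^{-\tau k(k+2h)} .
\end{equation}

For $0<\ell\le1$ define $Z_\ell(x)=\sum_{k\ge1}e^{-\ell k}p_ke^{-\ii kx}$. Then
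\begin{equation}
\label{Z}
\E\sum_i|Z_\ell(x_i)|^4\le CN\ell^{-4}\qquad(\ell\ge1/N).
\end{equation}
Indeed, the left side is the sum over $k_1,\dots,k_4\ge1$ of $e^{-\ell\sum k_r}\,\E\,p_{k_1}p_{k_2}p_{-k_3}p_{-k_4}p_{k_3+k_4-k_1-k_2}$. Expand in cumulants and use (\ref{cum}). A block made of $m$ of the first four factors has $m-1$ free indices and contributes $O(\ell^{-m})$. The block containing the last factor and $m$ others contributes $N$ if $m=0$, and $O(\ell^{-m-1})$ otherwise.

For $\ell\le1/N$ we regularize the interaction. Put $D(s)=|1-e^{-\ell+\ii s}|\asymp\ell+|s|$ for $|s|\le\pi$, and
\[
w_\ell(s)=\operatorname{Im}\frac1{1-e^{-\ell+\ii s}},\qquad
z_i=\sum_jw_\ell(x_i-x_j)=-\operatorname{Im}Z_\ell(x_i),\qquad
\chi_{ij}=\frac{(1-e^{-\ell})^2}{D(x_i-x_j)^2}.
\]
Let $\mathsf M$ be the matrix with zero diagonal and entries $\mathsf M_{ij}=1/D(x_i-x_j)$ otherwise. For $i\ne j$ we have
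\begin{equation}
\label{split}
c_{ij}=w_\ell(x_i-x_j)+\chi_{ij}c_{ij},\qquad \chi_{ij}\le\min\big(1,\ell^2(\mathsf M_{ij})^2\big).
\end{equation}
We claim that
\begin{equation}
\label{M4}
\E\Tr\mathsf M^4\le CN^3\ell^{-2},\qquad \E_0\sum_iz_i^4\le CN^3\ell^{-2}.
\end{equation}
By (\ref{Rb}), the terms of the trace with two and with three distinct indices contribute at most $CN^3\int|s|D^{-4}$ and $CN^3(\int D^{-2})^2$. By Young's inequality, those with four contribute at most $CN^4\|D^{-1}*D^{-1}\|_2^2\le CN^4\|D^{-1}\|_{4/3}^4\le CN^4/\ell$. This proves the first bound.

For the second, (\ref{Z}) at the scale $1/N$ allows us to replace $w_\ell$ by
\[
f=|w_\ell-w_{1/N}|\le C\min\big((\ell+|s|)^{-1},N^{-2}|s|^{-3}\big).
\]
Expand $(\sum_{j\ne i}f(x_i-x_j))^4$, group equal indices, and put $\epsilon=N\ell\le1$. By (\ref{Rb}) a group of size $m$ gives a factor $CN\int f^m$. This is at most $C\ell^{-1}\epsilon^{1/2}$ for $m=1$ and $C\ell^{-2}\epsilon$ for $m=2$. For a group with $m\ge3$ we use (\ref{Rb0}) and get $CN^2\int|s|f^m\le C\ell^{-m}\epsilon^2$. Every grouping therefore contributes at most $CN\ell^{-4}\epsilon^2$, as claimed.

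We now bound the Fisher information about $\tau$ in the whole spectrum, $I=\E(\partial_\tau F)^2$, together with $J=\E\sum_iF_i^2$. We shall show that
\begin{equation}
\label{glob}
I\le C\Phi,\quad \Phi\equiv\min\Big(\frac{N^3}\tau,\frac1{N\tau^3}\Big);\qquad
J\le\frac C{N\tau^2};\qquad
\E\sum_iF_i^4\le\frac{CN^3}{\ell^2},\quad \ell\equiv\min\Big(\sqrt\tau,\frac1N\Big).
\end{equation}
From now on $\ell$ has this value. It\^o's formula gives $f(U_\tau)=\mathcal T_\tau f(U_0)+\sum_\alpha\int_0^\tau\mathcal T_{\tau-s}\partial_{X_\alpha}f(U_s)\,dW_s^\alpha$. Applying it once and twice yields the formulas of Bismut type \cite{EL}
\begin{equation}
\label{Bis}
\partial_X\mathcal T_\tau f(U_0)=\frac1\tau\E[f(U_\tau)b\,|\,U_0],\qquad
\partial_X^2\mathcal T_\tau f(U_0)=\frac1{\tau^2}\E[f(U_\tau)(b^2-\tau)\,|\,U_0],
\end{equation}
where $\Tr X^2=1$ and $b=\Tr XW_\tau$. By Bessel's inequality the first formula implies $\tau|\nabla\mathcal T_\tau f|^2\le\mathcal T_\tau f^2$.

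The bounds for large $\tau$ come from the entropy. Expand the Pfaffian (\ref{Pf}) in the orthogonal Slater determinants with momenta $\pm h_1,\dots,\pm h_{N/2}$. Here $h_r=h_r^0+\nu_r$, with $h^0_r=(N+1)/2-r$ and $\nu$ a partition. The term $\nu=0$ is the constant term $1$ of $u$. Chebyshev's sum inequality gives $\sum\nu_rh_r^0\ge N|\nu|/4$, so that
\begin{equation}
\label{L2}
\int u^2=\sum_\nu\prod_r\Big(\frac{h_r^0}{h_r}\Big)^2e^{-2\tau[h_r^2-(h_r^0)^2]}
\le\prod_{k\ge1}\frac1{1-e^{-N\tau k}}\le\exp\frac{\pi^2}{6N\tau}.
\end{equation}
Hence $0\le\int u\log u\le\pi^2/(6N\tau)$. The $\tau$-derivative of this entropy is $-J/2$. Moreover $J=\int|\nabla u|^2/u$ is nonincreasing, by convexity and because $\mathcal T_\tau$ commutes with $\nabla$. Integrating over $[\tau/2,\tau]$ gives the bound on $J$. Now fix $\tau$ and put $\psi=\partial_\tau F$, so that $I=\E\psi^2=\frac12\E\nabla^2\psi$. Then $2I=-\int\nabla u(\tau/2)\cdot\nabla\mathcal T_{\tau/2}\psi$. By the Cauchy-Schwarz inequality, $4I^2\le J(\tau/2)\cdot2I/\tau$. Thus $I\le C/(N\tau^3)$.

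For the remaining bounds we move the derivatives back to the OE. Let $\xi$ be a smooth Hermitian-matrix valued function with $\xi(VUV^\dag)=V\xi(U)V^\dag$, and put $\dv\xi=\sum_\alpha\Tr(X_\alpha\partial_{X_\alpha}\xi)$. The function $\eta=\mathcal T_\tau\xi$ has the same covariance. It is therefore diagonal, with entries $\eta_i$, in the eigenbasis of $U$. Let $X_{ij}$ be a unit Hermitian matrix supported on the entries $(i,j)$ and $(j,i)$ in this basis. First-order perturbation theory gives $\Tr(X_{ij}\partial_{X_{ij}}\eta)=c_{ij}(\eta_i-\eta_j)$. There are two orthogonal directions of this kind for each pair, so
\[
\dv\eta=\sum_i\partial_i\eta_i+2\sum_{i<j}c_{ij}(\eta_i-\eta_j).
\]
The same expression with $1$ in place of $2$ is $\delta\eta$ at $\tau=0$, and has mean zero in the OE. Choose one $X_{ij}$ for each pair, in the eigenbasis of $U_0$. Using (\ref{split}) we obtain
\begin{equation}
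\label{key}
\E_\tau\dv\xi=\E_0\dv\eta=\E_0\Big[\sum_iz_i\eta_i+\sum_{i<j}\chi_{ij}\Tr(X_{ij}\partial_{X_{ij}}\eta)\Big].
\end{equation}
Given $U_0$, the variables $b_{ij}=\Tr X_{ij}W_\tau$ are independent Gaussians of variance $\tau$.

First take $\tau\le N^{-2}$ and $\xi=\nabla\psi$. Integrate the first term of (\ref{key}) by parts and apply (\ref{Bis}) to the second. This gives
\[
2I=\E\Big[\psi(U_\tau)\Big(-\delta z(U_0)+\tau^{-2}\sum_{i<j}\chi_{ij}(b_{ij}^2-\tau)\Big)\Big],
\]
where $\delta$ refers to $\mathcal P(0)$. Hence $4I\le\E_0(\delta z)^2+2\tau^{-2}\E_0\sum_{i<j}\chi_{ij}^2$. From the definition of $w_\ell$ we have, for $i\ne j$,
\[
|\partial_jz_i|\le(\mathsf M_{ij})^2,\qquad |\partial_iz_i|\le(\mathsf M^2)_{ii},\qquad
|z_i-z_j|/d_{ij}\le(\mathsf M^2)_{ij}+2(\mathsf M_{ij})^2 .
\]
By (\ref{Boch}), (\ref{split}) and (\ref{M4}) we get $I\le C\,\E_0\Tr\mathsf M^4\le CN^3/\tau$. This completes the bound on $I$.

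Next take any $\tau>0$ and $\xi=(\nabla F)^3$, the cube of the Hermitian matrix with eigenvalues $F_i$. Integration by parts on the group gives $\E\dv\xi=-\E\sum F_i^4$. By (\ref{Bis}) the right side of (\ref{key}) is $\E\Tr[\xi(U_\tau)(z+\Omega)]$. Here $z=\operatorname{diag}(z_i)$ in the eigenbasis of $U_0$, and $\Omega=\tau^{-1}\sum_{i<j}\chi_{ij}b_{ij}X_{ij}$. H\"older's inequality for Schatten norms and Wick's rule now give
\[
\E\sum_iF_i^4\le\E\Tr(z+\Omega)^4\le8\,\E_0\sum_iz_i^4+\frac C{\tau^2}\E_0\sum_i\Big(\sum_{j\ne i}\chi_{ij}^2\Big)^2 .
\]
Since $\sum_{j\ne i}\chi_{ij}^2\le\tau(\mathsf M^2)_{ii}$, the last bound in (\ref{glob}) follows from (\ref{M4}).

We now localize. Let $I_a$ be the Fisher information about $\tau$ in the arc, that is, the mean square of the conditional expectation of $\partial_\tau F$ given the levels in the arc. We have $\mathcal I(\theta)=4\tau^2(\lambda+1/\lambda)^2I_a$ and $\tau^2\Phi\asymp N\min(\lambda^2,\lambda^{-2})$. The upper bound in Theorem 1(a) thus reads
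\begin{equation}
\label{loc}
I_a\le Ca\Phi .
\end{equation}
For $a>1$, and in particular for $L=N$, this follows from $I_a\le I$. So let $1/N\le a\le1$, and assume $\lambda^2\le L$, which means $N\tau\le4\pi a$.

Choose a smooth function $0\le\omega\le1$ which equals $1$ near the arc, is supported in an arc of length $3a$, and has $|\omega'|\le C/a$. Put $\omega_i=\omega(x_i)$ and $v_i=\omega_iF_i$. The Fokker-Planck equation is $\partial_\tau F=\frac12\delta(\nabla F)$. A function of the levels in the arc does not depend on $x_i$ while $x_i$ is outside the arc. It is therefore orthogonal to $\partial_i[(1-\omega_i)F_i\mathcal P]$. It follows that $\partial_\tau F$ and $\frac12\delta v$ have the same conditional expectation, and (\ref{Boch}) gives
\begin{equation}
\label{loc1}
4I_a\le\E\Big[\sum_{i,j}(\partial_jv_i)^2+G(v)\Big].
\end{equation}

The right side does not change when $\omega$ is rotated, so we may average over rotations of $\omega$. The averages of $\omega_i^2$ and $\omega'(x_i)^2$ are at most $Ca$ and $C/a\le CN$. The average of $(\omega_i-\omega_j)^2/d_{ij}^2$ is at most $Ca/(a+d_{ij})^2$. This is comparable to a Poisson kernel, and its sum over $i$ is at most $C[N+2\operatorname{Re}Z_a(x_j)]\le C[N+|Z_a(x_j)|^2/N]$. Also, (\ref{Boch}) for $\nabla F$, together with $G\ge H$, gives
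\begin{equation}
\label{G2}
\E\Big[\sum_{i,j}F_{ij}^2+H(\nabla F)\Big]\le4I\le C\Phi .
\end{equation}
Write $v_i-v_j=\omega_i(F_i-F_j)+F_j(\omega_i-\omega_j)$. Using (\ref{Z}), (\ref{glob}) and the Cauchy-Schwarz inequality we find
\begin{equation}
\label{loc2}
\E\Big[\sum_{i,j}(\partial_jv_i)^2+H(v)\Big]\le C\Big(a\Phi+NJ+\frac1N\E\sum_jF_j^2|Z_a(x_j)|^2\Big)
\le C\Big(a\Phi+NJ+\frac N{\ell a^2}\Big)\le Ca\Phi .
\end{equation}
To check the last step, suppose first that $\tau\ge N^{-2}$. Then the last two terms are at most $C/\tau^2$ and $N^2/a^2$, and we use $N\tau\le4\pi a$. If $\tau\le N^{-2}$, then $J\le(N\,\E\sum F_i^4)^{1/2}$ shows that both are at most $CN^3/\ell$, and we use $\ell\le a$.

It remains to bound $\E G(v)$. By (\ref{cvx}), $G(v)\le2H(v)+|v|^2/\tau$. For $\tau\ge N^{-2}$ this is enough, since $\E|v|^2/\tau\le CaJ/\tau\le Ca\Phi$.

For $\tau=\ell^2\le N^{-2}$ we split $v=v'+v''$, where $v_i'$ is the point of $[-1/\ell,1/\ell]$ nearest to $v_i$. Both parts are $1$-Lipschitz functions of $v_i$, so $H(v'),H(v'')\le H(v)$. Since $G\ge0$, we have $G(v)\le2G(v')+2G(v'')$. For the large part, $|v_i''|\le\ell v_i^2$ gives $G(v'')\le2H(v)+\sum v_i^4$. For the small part we use $\sum_jF_{ij}=0$, which follows from rotation invariance. With $F^\pm_{ij}$ the positive and negative parts,
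\[
G(v')-2H(v')=\sum_{i<j}F_{ij}(v_i'-v_j')^2\le2\sum_iv_i'^2\sum_{j\ne i}F_{ij}^+
=2\sum_iv_i'^2\Big(-F_{ii}+\sum_{j\ne i}F_{ij}^-\Big).
\]
If $d_{ij}>\ell$, then (\ref{cvx}) gives $F_{ij}^-\le C(\mathsf M_{ij})^2$. If $d_{ij}\le\ell$, then $v_i'^2F_{ij}^-\le\ell^{-2}|F_{ij}|\le F_{ij}^2+C(\mathsf M_{ij})^4$. Altogether,
\[
G(v)\le8H(v)+C\sum_{i:\,\omega_i\ne0}\Big[F_i^4+\sum_jF_{ij}^2+\big((\mathsf M^2)_{ii}\big)^2\Big].
\]
Averaging over rotations replaces the restriction on $i$ by a factor $Ca$. By (\ref{M4}), (\ref{glob}), (\ref{G2}) and (\ref{loc2}) we get $\E G(v)\le Ca\Phi$. This proves (\ref{loc}).

The right side of (\ref{main}) follows for finite $N$ from $\|\mu_\lambda-\mu_{\lambda'}\|\le\frac12|\int_\theta^{\theta'}\sqrt{\mathcal I}\,|$. The end points are included because $\mathcal P(\tau)$ is continuous in $L^1$ at $\tau=0$ by (\ref{Q}), and at $\tau=\infty$ by (\ref{L2}).

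We now construct statistics which attain these bounds. Fix a smooth even function $\varphi\ge0$ with integral $1$ and support in $[-1,1]$. Let $K\ge7/a$, and let $\mathcal A$ be the middle third of the arc. With differences of angles taken in $(-\pi,\pi]$, define
\begin{equation}
\label{T}
T=\int_{\mathcal A}\Big[\sum_i\varphi(K(x_i-x))-\frac N{2\pi K}\Big]^2dx\quad(K\le N),\qquad
T=\int_{\mathcal A}\sum_{i\ne j}\varphi(K(x_i-x))\,\varphi(K(x_j-x))\,dx\quad(K>N).
\end{equation}
These are a smoothed number variance and a count of close pairs. Both depend only on the levels in the arc. Put $K_*=\min(K,N)$ and $\varphi_k=\hat\varphi(k/K)/(2\pi K)$. Then, for all $\tau$,
\begin{equation}
\label{var}
\E T=\frac{2a}3\sum_{k\ge1}\varphi_k^2\,\E|p_k|^2+\text{const},\qquad \Var T\le CaK_*^3K^{-4},
\end{equation}
where the constant does not depend on $\tau$.

To prove the variance bound for $K\le N$, note that the integrand has the Fourier coefficients $Y_m=\sum_{k\ne0,m}\varphi_k\varphi_{m-k}p_kp_{m-k}$. They are uncorrelated by rotation invariance, so $\Var T\le Ca\sup_m\Var Y_m$. By (\ref{cum}) for $n=2$ and $n=4$,
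\[
\Var Y_m\le C\sum_k\varphi_k^2\varphi_{m-k}^2|k||m-k|+C\sum_k|\varphi_k\varphi_{m-k}|\sum_k|k\varphi_k\varphi_{m-k}|\le\frac CK .
\]
For $K>N$ we have $T=\sum_{i\ne j}f(x_i,x_j)$, where $0\le f\le C/K$ is supported on pairs in the arc at distance at most $2/K$. Its variance is $2\int f^2R_2+4\int f_{12}f_{13}R_3+\int f_{12}f_{34}(R_4-R_2R_2)$. By (\ref{Rb}) each term is at most $CaN^3K^{-4}$.

For the mean we differentiate (\ref{ff}):
\[
r_\tau(k)\equiv-\partial_\tau\E|p_k|^2=k\sum_{|h|<N/2<h+k}\Big(h+\frac{h^2}{h+k}\Big)e^{-\tau k(k+2h)} .
\]
The sum runs over the $k_*=\min(k,N)$ largest values of $h$ below $N/2$. Thus $\sum h\ge0$ and $\sum h^2\ge ck_*N^2$, and so $r_0(k)\ge cNk_*^2$. Moreover
\[
|r_\tau(k)-r_0(k)|\le CNk_*^2\,\tau k(k+N).
\]
For $k\le2N$ this holds term by term, since $0<k+2h<k+N$. For $k>2N$ it holds term by term for the part $h^2/(h+k)$, and after pairing $h$ with $-h$ for the part $h$. Now $K>1$, $\hat\varphi\ge\cos1$ on $[0,1]$, and $\hat\varphi$ decays rapidly. Hence there is an absolute $\epsilon_0>0$ such that
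\begin{equation}
\label{mean}
-\partial_\tau\E T\ge caNK_*^2/K\qquad\text{whenever}\quad\tau K(K+N)\le\epsilon_0 .
\end{equation}

Let $\lambda<\lambda'$, and put $\lambda_1=\min(\lambda',2\max(\lambda,1))$, with corresponding times $\tau,\tau',\tau_1$. Considering the two values of the minimum, one checks that
\begin{equation}
\label{th}
\theta'-\theta\le C(1-\lambda/\lambda_1)\min(\lambda_1,1/\lambda_1).
\end{equation}
Choose $K$ by $\tau_1K(K+N)=\epsilon_1$, where $\epsilon_1\le\min(\epsilon_0,1)$ is an absolute constant fixed below. Then $K\asymp N/(\lambda_1+\lambda_1^2)$. If $K<7/a$, then $\lambda_1+\lambda_1^2\ge cL$. In that case (\ref{th}) gives $L(\theta'-\theta)^2\le C$, and the left side of (\ref{main}) is trivial. Otherwise (\ref{mean}) gives
\begin{equation}
\label{gap}
\E_\tau T-\E_{\tau_1}T\ge c(\tau_1-\tau)aNK_*^2/K,
\end{equation}
with $c$ independent of $\epsilon_1$.

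We may replace $\E_{\tau_1}T$ by $\E_{\tau'}T$ in (\ref{gap}) at the cost of halving $c$. Indeed, if $\lambda_1<\lambda'$, then $\lambda_1\ge2$, $\tau\le\tau_1/4$ and $K\le\epsilon_1N$, so the right side is at least $c\epsilon_1a$. By (\ref{ff}), the terms with $k\le N/2$ in (\ref{var}) decrease at all times. By (\ref{cum}), the other terms add up to at most $CaK^{-2}\sum_{k>N/2}(K/k)^4k\le Ca\epsilon_1^2$. It suffices to fix $\epsilon_1$ small.

By (\ref{var}), the squared difference of the means, divided by the larger of the two variances, is now at least
\[
c(\tau_1-\tau)^2aN^2K^2K_*\ge cL(1-\lambda^2/\lambda_1^2)^2\min(\lambda_1^2,\lambda_1^{-2})\ge cL(\theta'-\theta)^2 .
\]
Compare $T$ with the midpoint of the two means. Chebyshev's inequality then gives the left side of (\ref{main}). Finally, let $\lambda+\lambda^2\le cL$ and choose $K$ by $\tau K(K+N)=\epsilon_1$, so that $K\ge7/a$. The Cram\'er-Rao inequality, with (\ref{var}) and (\ref{mean}), gives $I_a\ge caN^2K^2K_*\ge ca\Phi$. This is the lower bound in Theorem 1(a).

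For large $N$ at fixed $L$ and $\lambda$, put $s=2\pi r/N$ and $g(k)=(k/\pi)e^{2\lambda^2(k^2-\pi^2)}$. The kernels (\ref{ker}), multiplied by $2\pi/N$, converge boundedly to
\begin{equation}
\label{lim}
\frac{\sin\pi r}{\pi r},\qquad-\frac1\pi\int_0^\pi g(k)\sin kr\,dk,\qquad-\frac1\pi\int_\pi^\infty\frac{\sin kr}{g(k)}\,dk .
\end{equation}
These are the universal kernels of \cite{PM,PS,KP}, up to reciprocal constants in $A$ and $B$ which cancel in (\ref{Rn}). Since $R_n^2$ is the determinant of the $2n\times2n$ matrix $[\sigma(x_i-x_j)]$, Hadamard's inequality bounds the unfolded $R_n$ by $(Cn)^{n/2}$. The probability density for exactly $n$ levels in $[0,L]$ is the series $\sum_m\frac{(-1)^m}{m!}\int_{[0,L]^m}R_{n+m}$, so it converges by dominated convergence. By Scheff\'e's lemma $\mu_\lambda$ converges in total variation. The constants in (\ref{main}) do not depend on $N$, so (\ref{main}) holds for $N=\infty$. This completes the proof of Theorem 1.

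We turn to Theorem 2. By (\ref{Q}) the likelihood ratio is $e^{\mathcal E_0\tau}Q_\tau$, with $Q_\tau\le1$ and $\mathcal E_0\tau=\kappa(1-N^{-2})$. This gives the first claim. Put $y_i=s_i/(2\sqrt2\lambda)$, which is the $i$th angular gap divided by $2\sqrt\tau$. By the reflection principle this gap stays open up to time $\tau$ with probability $\erf y_i$. Gaps without a common end point evolve independently.

Fix $M$, and suppose that no two adjacent $y_i$ are at most $M$. Then $Q_\tau$ and $\prod_i\erf y_i$ both lie within $\sum_{y_i>M}\erfc y_i$ of $\prod_{y_i\le M}\erf y_i$. By (\ref{Rb}) the OE average of this sum is at most $C\kappa\int_M^\infty y\erfc y\,dy$. By (\ref{Rb0}) the excluded event has probability at most $CN^4(M\sqrt\tau)^3$, which tends to zero since $\tau=24\kappa/N^3$. Letting $N\to\infty$ and then $M\to\infty$ proves the first limit in (\ref{LR}). Feng and Wei \cite{FW} proved that the angular gaps of the circular OE, multiplied by $N^{3/2}$, converge to a Poisson process of intensity $x\,dx/24$. For the $y_i$ this intensity is $4\kappa y\,dy$. The second limit follows by the same truncation and bounded convergence.

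In the analysis of spectral data, Theorem 1 shows that $L$ levels detect TRI breaking when $\lambda\gg L^{-1/2}$, and that nothing detects it when $\lambda\ll L^{-1/2}$. Fisher information adds over independent sequences, so the limitation applies to pooled data with $L$ the total number of levels. It also remains valid when levels are missed or measured with errors that do not depend on $\lambda$, since this can only lose information. For a complete spectrum the crossover is distinguishable from the UE when $\lambda\ll N^{1/2}$, and is not when $\lambda\gg N^{1/2}$. The statistic (\ref{T}) attains the optimal order at a scale of about $\lambda$ spacings for weak breaking and $\lambda^2$ spacings for strong breaking. At the fixed scale of one spacing, (\ref{var}) and (\ref{mean}) guarantee detection only for $\lambda\gg L^{-1/4}$. Theorem 2 shows that at the threshold all the information lies in the few smallest spacings. It also shows that a test on the complete spectrum with false alarm probability $\alpha$ has power at most $\alpha\exp(\pi^2N\lambda^2/3)$.

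To conclude, we have found the order of the information which a spectrum carries about TRI breaking, for the circular OE-UE crossover in even dimension and for its universal limit. The Gaussian, Laguerre and Jacobi ensembles are covered through that limit, not at finite $N$. We have not determined the best constants in Theorem 1, nor an upper bound for short arcs with $\lambda>\sqrt L$. The tests assume that the levels are known exactly.

\end{document}
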